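# Optimal graphs, clique systems, and exceptional homophily in two-layer GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown et al. (2023) found that erasing higher-order structure usually helps a graph neural network (GNN), and suggested that GNNs may be at their best on graphs resembling the stochastic block model (SBM). We turn this suggestion into an extremal problem: among all graphs whose nodes have a given degree and homophily, which is best for a two-layer network? We solve it in the large-degree limit, for the cross-entropy cost of bias-free ReLU networks with self-weights. First, we show that a clustered graph is useless at weak feature signal unless its neighborhoods split into cliques of one common size. Second, outside this case, removing short cycles never hurts, whatever the labels. Finally, we compute the optimal cost at every homophily level. The SBM is an optimal graph if and only if the fraction of same-class neighbors lies outside
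$$\left(\tfrac12,\ 1-\tfrac1{\sqrt6}\right)\cup\left\{\tfrac35,\ \tfrac58\right\}.$$
At the two isolated values, line graphs multiply the squared signal-to-noise ratio by $9/2$ and by $2$.

## 1 Introduction

Much of the statistical theory of GNNs is set on the SBM, whose edges are independent given the labels. Real graphs have triangles, local geometry, and nested communities. Brown et al. (2023) measured the effect of this structure by rewiring benchmark graphs while keeping their degrees and class-to-class edge counts. Accuracy usually rose. They proposed that SBM-like data may be optimal for GNNs and left the explanation open.

There is a simple reason to expect this. Short cycles make a convolution count the same noisy feature many times. However, a trained network can use negative weights to cancel the repeated terms, and the cancellation changes the signal as well as the noise. Whether the SBM is optimal therefore depends on which graphs allow cancellation, and on which labelings those graphs can carry.

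We answer both questions. We (1) show that cancellation forces a rigid structure, in which every neighborhood is nearly a union of equal cliques, (2) deduce that removing short cycles is asymptotically harmless on all other graphs, including those with a continuous limiting degree distribution, and (3) find the best graph and its exact limiting cost at each homophily level. The optimal cost is discontinuous in the homophily, because the best clique structure admits a suitable labeling only at a discrete set of values.

## 2 Previous work

The contextual SBM is due to Deshpande et al. (2018). Baranwal et al. (2021; 2023) and Wu et al. (2023) quantified how convolutions reduce feature noise on it, and Baranwal (2026) analyzed the value of depth in its sparse limit. These papers fix the graph model. Rubin et al. (2025) optimize over graphs for message passing, but they do so over the block matrices of SBMs. Graphs in which every node has the same degree and homophily appear in Zhu et al. (2020).

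Closer to our question, Chen et al. (2024) showed that attaching a cycle can slow the variance decay of a fixed convolution. Le and Weber (2026) built graphs on which triangle-weighted filters suppress noise that polynomial filters cannot. Our bounds apply to all graphs in the class, with the network weights optimized separately for each graph.

The closest combinatorial result is that of Harangi (2013), who determined the possible pairs of triangle and 4-cycle densities in regular graphs. His extremal examples have neighborhoods made of nearly equal cliques, and these densities determine the average noise variance of a quadratic filter. Theorem 1 is a related rigidity statement for irregular graphs in which the noise is controlled only at most nodes. Labels play no role in Harangi's problem, whereas they determine the exceptional set in Theorem 3.

Several tools are borrowed. The reduction from ReLU networks to linear filters is Theorem 2 of Brown et al. (2023); see also Hajjar and Chizat (2022). Comparing local computations on a graph and its covers goes back to Angluin (1980). Lemma 4 uses the pivot idea from correlation clustering (Ailon et al., 2008). The label constraints in Appendix B combine coherent opinions (Dawid et al., 1995) with a constant-sum condition, as in complete mixability (Wang and Wang, 2011).

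## 3 Background

### 3.1 Block models and their competitors

A labeled graph is a finite simple graph $G$ on $n$ nodes with labels $v\in\{\pm1\}^n$. We write $A$ for the adjacency matrix, $\mathcal N(i)$ for the neighborhood of $i$, $d_i$ for its degree, $d$ for the average degree, and $c_{ij}=(A^2)_{ij}$. The symbols $\mathbb E$, $O_P$, and $o_P$ refer to a uniformly random node $i$.

All limits are along sequences of labeled graphs with
$$d\to\infty,\qquad \mathbb E\,d_i^2=O(d^2). \tag{1}$$
This allows heavy-tailed degrees of finite variance. We use three kinds of sequences.

- A sequence is **$\theta$-uniform**, for $\theta\in[-1,1]$, if
$$\mathbb E(d_i-d)^2=o(d^2),\qquad \mathbb E\big((Av)_i-\theta d\,v_i\big)^2=o(d^2). \tag{2}$$
Thus a typical node has about $d$ neighbors, a fraction $(1+\theta)/2$ of them in its own class.
- A sequence is **unclustered** if node $i$ lies in $o_P(d^2)$ triangles.
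- A sequence is a **$\tau$-clique system**, for $\tau>0$, if $\mathcal N(i)$ contains $O_P(1)$ disjoint sets $K_1,\dots,K_{s(i)}$ with the following properties. Each has size $\tau d+o_P(d)$, and together they miss $o_P(d)$ neighbors. The graph induced on $\mathcal N(i)$ differs in $o_P(d^2)$ pairs from the union of the complete graphs on these sets.

For example, line graphs of regular graphs form a $\frac12$-clique system.

The SBM has two equal classes, $p_{\rm in}=(1+\theta)d/n$, and $p_{\rm out}=(1-\theta)d/n$. In the notation of Brown et al., $\theta=\lambda/\sqrt d$. For the SBM we always assume $d^2=o(n)$.

An **unfolding** $\widetilde G$ of $G$ is a finite cover of girth at least five, with a constant number of sheets and with the labels pulled back. Finite covers of arbitrarily large girth exist because free groups are residually finite. Unfolding removes triangles and 4-cycles while preserving each node's entire labeled tree of walks. Unlike rewiring, it does not change the homophily of any node.

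### 3.2 Graph neural networks

Let $\xi$ be a uniform random sign, which makes the two class names interchangeable. Node $j$ has class $\xi v_j$ and features
$$X(j)=\mu\,\xi v_j\,m+z_j,$$
where $\mu>0$, $m$ is a unit vector, and the $z_j$ are independent standard Gaussian vectors. A network of any width computes
$$X'=\sigma(AXW_1+XW_0),\qquad y=AX'u_1+X'u_0, \tag{3}$$
where $\sigma$ is the ReLU. These are generalized two-layer GCNs without bias in the sense of Brown et al. They include the sum-aggregation forms of GCN and SAGE (Hamilton et al., 2017).

The cost of a network and the optimal cost of a labeled graph are
$$C(y)=\mathbb E_{i,\xi,z}\log\big(1+e^{-\xi v_iy_i}\big),\qquad C^*(G)=\inf_y C(y).$$
The weights may be tuned to $(G,v)$. The zero network has cost $\log2$, which is chance level.

For a standard normal $Z$ and $r\ge0$, put
$$H(r)=\mathbb E\log\big(1+e^{-2r-2\sqrt rZ}\big).$$
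This is the conditional entropy of $\xi$ given $\sqrt r\,\xi+Z$. It decreases strictly from $\log 2$ to $0$ as the squared signal-to-noise ratio $r$ grows.

## 4 Theoretical results

Sections 4.1 and 4.2 allow arbitrary labels and any degrees satisfying (1). Section 4.3 solves the extremal problem for $\theta$-uniform graphs.

### 4.1 Recoverability on clustered graphs

On the SBM, one convolution needs $\mu$ of order $d^{-1/2}$, while two convolutions need only order $d^{-1}$. Clustering destroys this improvement unless it has a very particular form.

**Theorem 1.** *Let $\mu=o(d^{-1/2})$, and suppose that $C^*(G)\le\log2-\varepsilon$ for a fixed $\varepsilon>0$. Then every subsequence has a further subsequence that is either unclustered or a $\tau$-clique system for some $\tau>0$.*

*Proof.* This is proved in Appendix A.3. Cancelling the repeated noise requires $A^2$ to be close to a multiple of $A$, which forces the cliques. ∎

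**Remark 1.** The range of $\mu$ is sharp. If $\mu=c/\sqrt d$, a multiple of the one-hop filter $A$ has limiting cost $H(c^2\theta^2)$ on every $\theta$-uniform sequence.

### 4.2 Analysis of unfolding

We now work at the two-layer scale $\mu\asymp1/d$.

**Theorem 2.** *Let $\mu d\to\nu\in(0,\infty)$. If no subsequence is a clique system, then*
$$C^*(\widetilde G)\le C^*(G)+o(1).$$
*In particular, this holds whenever $d_i/d$ converges in law to a distribution that is not supported on $\tau\mathbb Z$ for any $\tau>0$.*

*Proof.* This is proved in Appendix A.4. ∎

**Remark 2.** The degrees alone can thus guarantee that unfolding is harmless. A limiting Pareto law of finite variance is one such case. For a nonnegative filter such as $(A+I)^2$ the comparison is elementary, since merging walks can only increase the variance. The theorem also covers signed filters.

### 4.3 Optimal graphs

Define
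$$\mathcal E=\Big(0,\,1-\sqrt{2/3}\Big)\cup\Big\{\tfrac15,\tfrac14\Big\},\qquad
\Gamma(\theta)=\begin{cases}
(1-2\theta)^2/2&\text{if }\theta\in\{\frac14,\frac15,\frac16,\dots\},\\[2pt]
(1-3\theta)^2/6&\text{for all other }\theta\in\mathcal E,\\[2pt]
\theta^2&\text{if }\theta\notin\mathcal E.
\end{cases}$$

**Theorem 3.** *Let $\mu d\to\nu\in(0,\infty)$ and $\theta\in[-1,1]$.*

1. *Every $\theta$-uniform sequence satisfies*
$$\liminf C^*(G)\ge H\big(\nu^2\theta^2\,\Gamma(\theta)\big),$$
*and for some $\theta$-uniform sequence $C^*(G)$ converges to this value.*
2. *On the SBM, $C^*(G)\to H(\nu^2\theta^4)$ in probability. The unfoldings of any $\theta$-uniform sequence have the same limit.*
3. *The SBM is therefore asymptotically optimal exactly when $\theta\notin\mathcal E$. For $\theta\in\mathcal E$, every optimal sequence is a $\frac12$-clique system if $1/\theta$ is an integer, and a $\frac13$-clique system otherwise.*

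*Proof.* This is proved in Appendix B. Theorem 1 restricts the graph, and a differential equation for the distribution of labels within cliques restricts $\theta$. ∎

**Remark 3.** Suppose each node lies in $s=1/\tau$ cliques. The nodes at distance two from $i$ then have mean label about $v_i\,\theta(\theta-\tau)/(1-\tau)$, compared with $v_i\theta^2$ in the SBM. For small positive $\theta$ this has the opposite sign and a larger magnitude. The reason is that each neighbor must offset, outside the shared clique, the imbalance inside it.

**Remark 4.** Two cliques per node would beat the SBM for every nonzero $\theta<1-1/\sqrt2$ if the labels could be arranged. But no clique system has $\theta<0$, and two cliques per node allow $\theta>0$ only when $1/\theta$ is an integer. Three cliques allow all of $(0,\frac13]$. These three facts produce $\mathcal E$.

**Remark 5.** On a $\theta$-uniform sequence, linear networks whose cost stays below $\log2-\varepsilon$ have accuracy at most $\Phi\big(\nu|\theta|\sqrt{\Gamma(\theta)}\big)+o(1)$, where $\Phi$ is the standard normal distribution function. Our optimal graphs attain this accuracy (Appendix B.3).

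## 5 Effect of higher-order structure in two examples

### 5.1 Example: a line graph of degree ten

The gain is already visible at $d=10$, the average degree in the synthetic experiments of Brown et al. In $K_{2,2,2,2}$, label the twelve edges meeting one fixed part $-1$ and the other twelve $+1$. Take a cover of girth at least five, and let $G$ be its line graph. Every node of $G$ has six neighbors in its own class and four in the other, so $Av=2v$.

The distance-two matrix of $G$ is $A^2-4A-10I$. It has 50 ones per row and sends $v$ to $-14v$. On $\widetilde G$ the distance-two matrix is $A^2-10I$, which has 90 ones per row and sends $v$ to $-6v$. The distance matrices have disjoint supports, so by Cauchy–Schwarz the best squared signal-to-noise ratios are
$$\mu^2\Big(1+\tfrac4{10}+\tfrac{196}{50}\Big)=5.32\,\mu^2
\quad\text{and}\quad
\mu^2\Big(1+\tfrac4{10}+\tfrac{36}{90}\Big)=1.8\,\mu^2 .$$
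At $\mu=\frac12$, unfolding lowers the accuracy of the cost-minimizing filter from $87.6\%$ to $74.9\%$.

### 5.2 Example: a small share of clustered edges

Take the SBM with $\theta>0$ and $d^{-1}\ll\mu\ll d^{-1/2}$. Then $C^*\to0$, by Theorem 3 and the fact that $C^*$ is nonincreasing in $\mu$.

Now fix a small $\delta>0$, split each class into groups of about $\delta d$ nodes, and complete each group to a clique. Every added edge joins two nodes of the same class. The added edges lie in about $\delta d$ triangles each, while almost all original edges lie in $o(d)$. No subsequence is unclustered or a clique system, so Theorem 1 gives $C^*\to\log2$. An arbitrarily small fixed share of correctly placed edges moves the limiting cost from zero to chance.

## 6 Scope

The theorems concern the cross-entropy of the networks (3) at large degree. They do not cover biases, attention, three or more layers, or training for accuracy at unbounded cost. They also do not cover degree-normalized aggregation on irregular graphs. The examples that beat the SBM are exactly regular, so normalization does not affect them. We do not know the exceptional set at depth three.

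## Appendix A. Analysis of arbitrary graphs

### A.1 Reduction to linear filters

A *filter* is a matrix $M=\alpha A^2+\beta A+\gamma I$. Put
$$a_i=\mu v_i(Mv)_i,\qquad b_i=\Big(\sum_jM_{ij}^2\Big)^{1/2},\qquad F(a,b)=\mathbb E_Z\log(1+e^{-a-bZ}),$$
and let $C(M)=\mathbb E\,F(a_i,b_i)$.

**Lemma 1** (after Brown et al., 2023). $C^*(G)=\inf_MC(M)$.

*Proof.* The pairs $(\xi,X)$ and $(-\xi,-X)$ have the same law. By convexity, replacing $y(X)$ with $\frac12(y(X)-y(-X))$ does not increase the cost. Since $\sigma(x)-\sigma(-x)=x$, the new output has the form $A^2Xp_2+AXp_1+Xp_0$.

The components of the vectors $p_k$ orthogonal to $m$ contribute independent centered noise, so Jensen's inequality lets us delete them. What remains is $MXm$ for a filter $M$, and its margin at node $i$ has law $N(a_i,b_i^2)$. Conversely, the four hidden units $\sigma(\pm AXm)$ and $\sigma(\pm Xm)$ realize every filter. ∎

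The function $F$ is 1-Lipschitz in each variable. By convexity it is nondecreasing in $b\ge0$, and rescaling $M$ then shows that $C^*$ is nonincreasing in $\mu$. We also have
$$F(a,b)\ge\log(1+e^{-a}),\qquad F(a,b)\ge\mathbb E(bZ-|a|)_+\ge\tfrac b3-|a|. \tag{4}$$
For $b>0$,
$$F(a,b)\ge H(a^2/b^2), \tag{5}$$
because $F(a,b)$ is the cost of one particular prediction of $\xi$ from $(|a|/b)\xi+Z$, and the true posterior minimizes this cost.

Let
$$w_i=\sum_{j\sim i}(d_j-1-c_{ij})$$
count the two-step walks from $i$ that end at distance two. By (1), $\mathbb Ew_i\le\mathbb Ed_i^2=O(d^2)$. Split row $i$ of $M$ by distance from $i$. Using $c_{ij}^2\ge c_{ij}$ at distance two, and Cauchy–Schwarz at distance at most one, gives
$$b_i^2\ge\alpha^2w_i+(\alpha d_i+\gamma)^2,\qquad |a_i|\le\mu|\alpha|w_i+\mu\sqrt{d_i+1}\;b_i. \tag{6}$$

### A.2 Filters that beat chance

Throughout this subsection, $\mu=o(d^{-1/2})$ and the filters satisfy $C(M)\le\log2-\varepsilon$.

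**Lemma 2.** *No subsequence has $a_i=o_P(1)$. Eventually $\alpha\neq0$, and $b_i/|\alpha|=o_P(d^{3/2})$. If $\mu d\to\nu\in(0,\infty)$, then also $b_i=O_P(1)$, and $|\alpha|d$ is bounded away from $0$ and $\infty$.*

*Proof.* If $a_i=o_P(1)$, then (4) and Fatou's lemma give $\liminf C(M)\ge\log2$, a contradiction.

Put $\kappa=\mu|\alpha|d^2$. Markov's inequality gives $F(a_i,b_i)=O_P(1)$, and $\mu\sqrt{d_i+1}=o_P(1)$. By (4) and (6),
$$\big(\tfrac13-o_P(1)\big)b_i\le F(a_i,b_i)+\kappa w_i/d^2=O_P(1+\kappa).$$
If $\kappa\to0$ along a subsequence, then (6) gives $a_i=o_P(1)$ there. Hence $\kappa$ is eventually bounded away from zero. It follows that $b_i=O_P(\kappa)$ and
$$b_i/|\alpha|=O_P(\mu d^2)=o_P(d^{3/2}).$$

Now let $\mu d\to\nu$. The lower bound on $|\alpha|d$ follows from that on $\kappa$. Row $i$ has at most $N_i=1+d_i+w_i$ nonzero entries, so $|a_i|\le\mu\sqrt{N_i}\,b_i$. By (4),
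$$F(a_i,b_i)\ge b_i\,\mathbb E_Z\big(Z-\mu\sqrt{N_i}\big)_+.$$
Since $\mu\sqrt{N_i}=O_P(1)$, we obtain $b_i=O_P(1)$.

Finally, (6) gives $\mu|\alpha|w_i\le\mu b_i^2/|\alpha|$. If $|\alpha|d\to\infty$ along a subsequence, this would again force $a_i=o_P(1)$. ∎

Call an ordered triple $(j,k,l)$ *open* if $j\sim k\sim l$ and $A_{jl}=0$. We allow $j=l$. Let $\Lambda_i$ be the number of open triples inside $\mathcal N(i)$.

**Lemma 3.** *With $t=-\beta/\alpha$,*
$$\sum_{j\sim i}|c_{ij}-t|=o_P(d^2),\qquad \Lambda_i=o_P(d^3). \tag{7}$$
*The sequence $t/d$ is bounded and its limit points are nonnegative. If $\mu d\to\nu\in(0,\infty)$, then $\gamma=O(1)$.*

*Proof.* The off-diagonal entries of row $i$ give
$$\sum_{j\sim i}(c_{ij}-t)^2+\sum_{j\ne i,\ A_{ij}=0}c_{ij}^2\le b_i^2/\alpha^2=o_P(d^3).$$
The first estimate in (7) follows by Cauchy–Schwarz.

For the second, put $R_j=\sum_{l:A_{jl}=0}c_{jl}^2$. The term $l=j$ equals $d_j^2$, so $R_i=o_P(d^3)$. Choose $\eta\to0$ such that $B=\{j:R_j>\eta d^3\}$ has at most $\eta n$ elements.

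Given $j$ and $l$, there are at most $c_{jl}^2$ pairs $(i,k)$ for which $(j,k,l)$ is an open triple in $\mathcal N(i)$. Triples with $j\notin B$ therefore contribute at most $\eta d^3$ to $\mathbb E\Lambda_i$. The other triples in $\mathcal N(i)$ number at most $d_i^2|\mathcal N(i)\cap B|$. This is $o_P(d^3)$, since
$$\mathbb E|\mathcal N(i)\cap B|=\mathbb E\big[d_i1_{\{i\in B\}}\big]\le\sqrt{\eta\,\mathbb Ed_i^2}=o(d).$$

By (1) and the Paley–Zygmund and Markov inequalities, there is a constant $K$ such that a fixed positive fraction of nodes have $d/2\le d_i\le Kd$. Choose one at which the first sum in (7) is $o(d^2)$. Since $0\le c_{ij}\le d_i$, we get $-o(d)\le t\le Kd+o(d)$.

If $\mu d\to\nu$, we may also require $b_i=O(1)$ at this node. Then $|\alpha d_i+\gamma|\le b_i$ gives $\gamma=O(1)$. ∎

### A.3 Proof that cancellation forces cliques

**Lemma 4.** *If (7) holds and $t/d\to\tau>0$, then the sequence is a $\tau$-clique system.*

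*Proof.* In the graph induced on $\mathcal N(i)$, vertex $j$ has degree $c_{ij}$. The estimates (7) hold uniformly outside a set of $o(n)$ nodes, and at most $n/K$ nodes have $d_i>Kd$. Letting $K\to\infty$ at the end, it suffices to decompose any sequence of graphs $J$ with at most $Kd$ vertices, with $o(d^3)$ open triples, and with
$$\sum_j|\deg_J(j)-t|=o(d^2).$$
It is enough to do so along a further subsequence of any given subsequence.

If $|J|=o(d)$, there is nothing to do. Otherwise pass to a subsequence with $|J|=\Omega(d)$. By averaging, some vertex $j$ has degree $t+o(d)$ and belongs to $o(d^2)$ open triples. Let $K_1$ be its neighborhood in $J$.

A missing edge inside $K_1$ gives an open triple with middle vertex $j$. An edge leaving $K_1$ gives an open triple starting at $j$. Thus, up to $o(d^2)$ pairs, $K_1$ is complete and has no edges to the rest of $J$.

The graph $J-K_1$ satisfies the same hypotheses, so we repeat. After at most $K/\tau$ rounds, $o(d)$ vertices remain. ∎

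*Proof of Theorem 1.* By Lemma 1, choose filters with cost at most $\log2-\varepsilon/2$. By Lemma 3, any subsequence has a further one along which $t/d\to\tau\ge0$. If $\tau>0$, apply Lemma 4. If $\tau=0$, then (7) gives $\sum_{j\sim i}c_{ij}=o_P(d^2)$, and this sum is twice the number of triangles at $i$. ∎

### A.4 Comparison with the unfolding

*Proof of Theorem 2.* Suppose that $C^*(G)\le C^*(\widetilde G)-2\varepsilon$ along a subsequence. Choose filters with $C(M)\le C^*(G)+\varepsilon\le\log2-\varepsilon$. No subsequence is a clique system, so Lemmas 2–4 give $t=o(d)$ and $\alpha=O(1/d)$. Hence $\beta=o(1)$.

On $\widetilde G$, use the filter with coefficients $(\alpha,0,\gamma)$. A cover preserves labeled walks, so at any node above $i$,
$$|\tilde a_i-a_i|\le\mu|\beta|d_i,$$
which tends to zero in mean. Because $\widetilde G$ has girth at least five, (6) gives
$$\tilde b_i^2=\alpha^2\sum_{j\sim i}(d_j-1)+(\alpha d_i+\gamma)^2\le b_i^2+e_i^2,
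\qquad\text{where } e_i=|\alpha|\Big(\sum_{j\sim i}c_{ij}\Big)^{1/2}.$$
By (7), $e_i=o_P(1)$. Also $e_i\le|\alpha|d_i$ is bounded in $L^2$, so $\mathbb Ee_i\to0$.

The monotonicity and Lipschitz properties of $F$ now give
$$C^*(\widetilde G)\le C(M)+o(1)\le C^*(G)+\varepsilon+o(1),$$
a contradiction.

For the last assertion, note that in a $\tau$-clique system the distance from $d_i/d$ to $\tau\mathbb Z$ tends to zero in probability. ∎

## Appendix B. Analysis of optimal graphs

### B.1 Labelings of clique systems

Call $\theta$ **$s$-feasible** if there is a random vector $(V,q_1,\dots,q_s)\in\{\pm1\}\times[-1,1]^s$ such that
$$\sum_{\ell}q_\ell=s\theta V,\qquad \mathbb E\sum_\ell(V-q_\ell)f(q_\ell)=0\quad\text{for every continuous }f. \tag{8}$$
Here $V$ stands for the label of a node and $q_\ell$ for the mean label of its $\ell$th clique.

**Lemma 5.** *If a $\tau$-clique system is $\theta$-uniform, then $s=1/\tau$ is an integer and $\theta$ is $s$-feasible.*

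*Proof.* We have $d_i=s(i)\tau d+o_P(d)$ and $d_i/d\to1$ in probability. So $s$ is an integer, and $s(i)=s$ with probability tending to one. Let $q_\ell$ be the mean label on $K_\ell$. Then (2) gives $\sum_\ell q_\ell=s\theta v_i+o_P(1)$.

For an edge $ij$, let $q(i,j)$ be the mean label on $\mathcal N(i)\cap\mathcal N(j)$, or zero if this set is empty. For typical $i$ and all but $o(d)$ nodes $j\in K_\ell$, this set differs from $K_\ell$ in $o(d)$ elements. Hence, for continuous $f$,
$$\frac1d\sum_{j\sim i}(v_i-v_j)f(q(i,j))=\tau\sum_\ell(v_i-q_\ell)f(q_\ell)+o_P(1).$$
The left side has mean exactly zero, because $q(i,j)=q(j,i)$. It is bounded by $2\|f\|_\infty d_i/d$ and is therefore uniformly integrable. Any subsequential limit in law of $(v_i,q_1,\dots,q_s)$ thus satisfies (8). ∎

**Lemma 6.**

1. *If $\theta$ is $s$-feasible, then $\theta\ge0$.*
2. *A number $\theta>0$ is 2-feasible if and only if $1/\theta$ is an integer.*
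3. *Every $\theta\in(0,\frac13]$ is 3-feasible.*

*In parts 2 and 3, the random vector can be chosen with finite support.*

*Proof.* **Part 1.** Taking $f(q)=q$ in (8) gives $s\theta=\mathbb E\sum_\ell q_\ell^2$.

**Part 2.** Suppose (8) holds with $s=2$. Write $q_1=\theta V+S$ and $q_2=\theta V-S$, and define
$$\psi(x)=\tfrac12\mathbb E[\cos xq_1+\cos xq_2]=\cos(\theta x)\,\mathbb E\cos(xS).$$
Differentiate and apply (8) with $f(q)=\sin xq$:
$$\psi'(x)=-\tfrac12\mathbb E\big[V(\sin xq_1+\sin xq_2)\big]=-\sin(\theta x)\,\mathbb E\cos(xS).$$
Thus $\psi'=-\tan(\theta x)\psi$ for $|x|<\pi/(2\theta)$. Since $\psi(0)=1$, on this interval
$$\psi(x)=\cos(\theta x)^{1/\theta}.$$
The $q_\ell$ are bounded, so $\psi$ is entire. Its zero at $\pi/(2\theta)$ has order $1/\theta$, which must therefore be an integer.

Conversely, let $\theta=1/N$, and let $V,\zeta_2,\dots,\zeta_N$ be independent uniform signs. Put
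$$q_1=\frac1N\Big(V+\sum_k\zeta_k\Big),\qquad q_2=\frac1N\Big(V-\sum_k\zeta_k\Big).$$
Then $q_1+q_2=2\theta V$, and $\mathbb E[V\mid q_\ell]=q_\ell$ by exchangeability.

**Part 3.** Let $R=\lfloor1/(3\theta)\rfloor$, and put
$$\rho_k=\frac{1-3\theta k}{1+3\theta k}\in[0,1)\qquad(1\le k\le R).$$
Since $3\theta R>\frac12$, we have $\rho_R<\frac13$. Define $p_1=1$, $p_{k+1}=\rho_kp_k$, and $p_*=p_R\rho_R/(1-\rho_R)<1$.

Draw an integer triple $(k_1,k_2,k_3)$ with probabilities proportional to the following weights.

| Triple | Weight |
|---|---|
| $(1,0,0)$ | $1-p_*$ |
| $(k,1-k,0)$ for $2\le k\le R$ | $p_k$ |
| $(R,-R,1)$ | $p_*$ |

Take an independent uniform sign $V$ and set $q_\ell=3\theta Vk_\ell\in[-1,1]$. Every triple sums to one, which gives the first condition in (8).

Let $\omega(k)$ be the total weight of entries equal to $k$, counted with multiplicity. For $1\le k<R$ we have $\omega(k)=p_k$ and $\omega(-k)=p_{k+1}$. Also $\omega(R)=p_R+p_*$ and $\omega(-R)=p_*$. In all cases $\omega(-k)=\rho_k\omega(k)$.

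In the second condition of (8), the coefficient of $f(3\theta k)$ is proportional to
$$(1-3\theta k)\,\omega(k)-(1+3\theta k)\,\omega(-k)=0.$$
The coefficients of $f(-3\theta k)$ and $f(0)$ vanish by the symmetry $V\mapsto-V$. ∎

### B.2 Constructions

From now on $\mu d\to\nu\in(0,\infty)$. For $0\le\tau<1$, write
$$g(\tau)=\frac{(\theta-\tau)^2}{1-\tau},\qquad r_\tau=\nu^2\theta^2g(\tau).$$

If a vector $e$ has $\mathbb Ee_i^2=o(d^2)$, then $\mathbb E|(Ae)_i|\le\mathbb E[d_i|e_i|]=o(d^2)$. Applying this to the two errors in (2), every $\theta$-uniform sequence satisfies
$$\frac{v_i(A^2v)_i}{d^2}\to\theta^2,\qquad\frac1{d^2}\sum_{j\sim i}d_j\to1\qquad\text{in mean}. \tag{9}$$

**Lemma 7.** *Suppose that $s\ge2$ and that a finitely supported vector satisfies (8). Then there is a $\theta$-uniform sequence of regular graphs with $\limsup C^*(G)\le H(r_{1/s})$.*

*Proof.* Let $k\to\infty$. Give $k^2$ points types $(V,q_1,\dots,q_s)$ from the support, so that their empirical law converges to the given law. Each point has $s$ slots, and slot $\ell$ has sign $V$ and value $q_\ell$.

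By (8), the $\Theta(k^2)$ slots of any one value $q$ have mean sign $q+o(1)$. Set aside fewer than $k$ of them and split the rest into groups of size $k$, spreading the positive slots as evenly as possible. Each such group has mean sign $q+o(1)$. The total number of slots set aside is $O(k)$ and is a multiple of $k$. Split these into groups of size $k$ arbitrarily.

The slots are the edges of a bipartite multigraph between points and groups. Take a finite cover of girth at least ten and pull back the signs. Let $G$ have the points of the cover as nodes, with two joined when they share a group.

The graph $G$ is regular of degree $d=s(k-1)$. All but a fraction $O(1/k)$ of its nodes satisfy
$$(Av)_i=k\sum_\ell q_\ell+o(k)=\theta d\,v_i+o(d),$$
so the sequence is $\theta$-uniform.

By the girth condition, $D=A^2-(k-2)A-dI$ is the 0–1 matrix of pairs at distance two. It has $d(d-k+1)$ ones per row. Put $\tau=1/s$ and
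$$M=\frac{2\nu\theta(\theta-\tau)}{(1-\tau)d}\,D.$$
By (2) and (9), $a_i\to2r_\tau$ in mean, and $b_i\to2\sqrt{r_\tau}$. Since $F$ is Lipschitz, $C(M)\to H(r_\tau)$. ∎

**Lemma 8.** *Suppose that a $\theta$-uniform sequence is unclustered and satisfies*
$$\mathbb E\sum_{j\ne i}c_{ij}(c_{ij}-1)=o(d^2).$$
*Then $\limsup C^*(G)\le H(r_0)$. Unfoldings of $\theta$-uniform sequences satisfy these hypotheses. For the SBM, every subsequence has a further one along which they hold almost surely.*

*Proof.* Use $M=2\nu\theta^2(A^2-dI)/d$. By (9), $a_i\to2r_0$ in mean. By (2), (9), and the hypothesis,
$$b_i^2=\frac{4r_0}{d^2}\Big[\sum_{j\sim i}(d_j-1)+\sum_{j\ne i}c_{ij}(c_{ij}-1)+(d_i-d)^2\Big]\to4r_0$$
in mean. Hence $C(M)\to H(r_0)$.

An unfolding preserves (2) and has no triangles or 4-cycles.

In the SBM, the numbers of same-class and opposite-class neighbors are binomial with variance $O(d)$. The two quantities in (2) therefore have expectation $O(d)$, and the realized average degree is asymptotic to $d$. The expected number of triangles at a node is $O(d^3/n)$, and the expectation of $\sum_{j\ne i}c_{ij}(c_{ij}-1)$ is $O(d^4/n)$. Both are $o(d^2)$, so the claim follows from Markov's inequality. ∎

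### B.3 Proof of optimality

*Proof of Theorem 3.* **Lower bound.** Take a $\theta$-uniform sequence and pass to a subsequence along which $C^*(G)$ converges. If the limit is $\log2$, there is nothing to prove. Otherwise choose filters with $C(M)=C^*(G)+o(1)$. By Lemmas 2 and 3, along a further subsequence,
$$\alpha d\to\alpha_0\ne0,\qquad t/d\to\tau\ge0,\qquad\gamma=O(1).$$
By (2), (7), and (9), in probability,
$$a_i\to\nu\alpha_0\theta(\theta-\tau),\qquad w_i/d^2\to1-\tau. \tag{10}$$

In particular $\tau\le1$. If $\tau=1$, then (6) gives $a_i=o_P(1)$. If $\theta=0$, then (10) gives the same conclusion. Lemma 2 excludes both cases. Since $b_i\ge|\alpha|\sqrt{w_i}$, Fatou's lemma and (5) yield
$$\lim C^*(G)\ge F\big(\nu\alpha_0\theta(\theta-\tau),\,|\alpha_0|\sqrt{1-\tau}\big)\ge H(r_\tau). \tag{11}$$

By Lemmas 4–6, only the following cases can occur:

- $\tau=0$;
- $0<\tau\le\frac13$ and $\theta>0$;
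- $\tau=\frac12$ and $1/\theta$ is a positive integer.

The function $g$ is convex, so its maximum on $[0,\frac13]$ is at an endpoint. Moreover,
$$g(\tau)-g(0)=\frac{\tau}{1-\tau}\Big((1-\theta)^2-(1-\tau)\Big).$$
Thus $g(\frac13)=(1-3\theta)^2/6$ exceeds $g(0)=\theta^2$ exactly when $\theta<1-\sqrt{2/3}$. This threshold lies between $\frac16$ and $\frac15$.

Likewise, $g(\frac12)=(1-2\theta)^2/2$ exceeds $\theta^2$ exactly when $\theta<1-\sqrt{1/2}$. For $\theta=1/N$ this means $N\ge4$, and in that case $g(\frac12)>g(\frac13)$ as well.

In every allowed case, therefore, $g(\tau)\le\Gamma(\theta)$. Together with (11), this proves the inequality in part 1.

**The SBM and unfoldings.** On an unclustered $\theta$-uniform sequence, (7) forces $\tau=0$. So (11) and Lemma 8 give $C^*(G)\to H(r_0)=H(\nu^2\theta^4)$. This proves part 2.

**Attainment.** If $\theta\notin\mathcal E$, a typical sequence of SBM graphs attains the bound. If $\theta\in\mathcal E$, apply Lemmas 6 and 7, with $s=2$ when $1/\theta$ is an integer and $s=3$ otherwise. This completes part 1.

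**Structure of the optimizers.** The comparison above shows that $\theta^2\Gamma(\theta)>\theta^4$ exactly when $\theta\in\mathcal E$. For such $\theta$, exactly one allowed $\tau$ has $g(\tau)=\Gamma(\theta)$. It is $\frac12$ if $1/\theta$ is an integer and $\frac13$ otherwise. On an optimal sequence, (11) forces every limit point of $t/d$ to equal this value. Lemma 4 then gives part 3. ∎

Finally we justify Remark 5. By the proof of Lemma 1, a linear network is a filter plus independent centered Gaussian noise, and deleting that noise does not increase its cost. The derivation of (10) applies to any filters with cost at most $\log2-\varepsilon$, and by (4) the limit of $a_i$ is positive. The accuracy is therefore at most
$$\mathbb E\,\Phi(a_i/b_i)+o(1)\le\Phi(\sqrt{r_\tau})+o(1),$$
and $r_\tau\le\nu^2\theta^2\Gamma(\theta)$. The filters of Lemmas 7 and 8 attain this bound on the optimal graphs.
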